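\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{example}[defi]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{lemma}[defi]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Large Deviations of DAG Compression]{Large Deviations of DAG Compression for Leaf-Centric Binary Tree Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F_n$ be the number of distinct fringe subtrees (the size of the minimal DAG) of a random binary tree with $n$ leaves drawn from a leaf-centric source. We study the exponential decay of its tails. If all split probabilities are at least an inverse polynomial in the size, then $F_n\le cn/\ln n$ has probability $\exp(-R(c)n+o(n))$, where $R$ is given by the R\'enyi entropy rates of the source. Suppose that the splits also obey a local limit law with a positive continuous density, as in random binary search trees. Then the tails around the typical value decay at the slower speed $n/\ln n$, and we identify the rate function. The lower tail changes speed exactly when $c$ equals the entropy rate, which for binary search trees is half of the typical value. For uniformly random binary trees we obtain both tails on the scale $n/\sqrt{\ln n}$, with an explicit rate function.
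\end{abstract}

\maketitle

\section{Introduction}

Cutting a rooted tree just above one of its nodes leaves a smaller rooted tree, the \emph{fringe subtree} at that node. If equal fringe subtrees are stored only once, the tree becomes a directed acyclic graph, its \emph{minimal DAG}. The number of distinct fringe subtrees is the number of nodes of this graph, and so it measures the memory used by a standard method of tree compression.

Write $F_n$ for this number in a random binary tree with $n$ leaves. For the uniform distribution, Flajolet, Sipala and Steyaert \cite{FSS} showed that $\E(F_n)\sim 2n/\sqrt{\pi\log_4 n}$. For random binary search trees, the order $n/\ln n$ is due to Flajolet, Gourdon and Mart\'inez \cite{FGM} and Devroye \cite{Dev}. Wagner \cite{Wag} proved that $F_n\sim 2hn/\ln n$ in expectation and in probability, where $h\approx1.20356$ is the entropy of the tree in nats per leaf.

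Both models are \emph{leaf-centric sources} \cite{KYS,ZYK}: a node with $n$ leaves below it sends $i$ of them to the left with a prescribed probability $\sigma(i,n-i)$, independently of the other nodes. Seelbach Benkner, Lohrey and Wagner \cite{SLW} bounded $\E(F_n)$ for several classes of such sources. Their work shows that two things influence the DAG size, namely the balance of the splits and the entropy $H_n$ of the tree. The entropy enters through the inequality $\E(F_n)\ge(1+o(1))H_n/(2\ln n)$. Counting DAGs more carefully removes the factor $2$ in the denominator (Lemma~\ref{lem:count}). Even then, a typical binary search tree exceeds the bound by a factor of two.

In this work we ask how likely it is that a tree compresses better or worse than a typical one. The answer separates the two influences, and the entropy bound turns out to be the location of a phase transition. We consider two classes of sources.
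\begin{itemize}
\item[(i)] A source is \emph{polynomially bounded} if $\sigma(i,n-i)\ge n^{-C}$ for a constant $C$ and all $1\le i<n$.
\item[(ii)] It is \emph{smooth} if it is polynomially bounded and $n\sigma(i,n-i)-g(i/n)\to0$, locally uniformly in $i/n\in(0,1)$, for a positive continuous probability density $g$ on $(0,1)$.
\end{itemize}
Class (i) involves no convergence assumption. It contains the uniform model and Aldous's $\beta$-splitting models for all $\beta>-2$. Class (ii) contains binary search trees and the $\beta$-splitting models with $\beta>-1$. Our results are as follows.
\begin{itemize}
\item[(a)] For a polynomially bounded source, the R\'enyi entropy rates $h_q$, $q>1$, exist, and for all $c>0$,
\[
\lim_{n\to\infty}-\frac1n\ln\Prob\Big(F_n\le\frac{cn}{\ln n}\Big)=R(c):=\sup_{q>1}\frac{q-1}{q}(h_q-c)
\]
(Theorem~\ref{thm:linear}).
\item[(b)] A smooth source has an entropy rate $h$, and $F_n$ concentrates at $(h/\mu)n/\ln n$, where $\mu<\ln2$ is the mean entropy of a split with density $g$. For $c>h$ with $c\ne h/\mu$, a deviation as far as $cn/\ln n$ has probability
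\[
\exp\Big(-\big(hJ(c/h)+o(1)\big)\frac{n}{\ln n}\Big),\qquad 0<J(c/h)<\infty,
\]
where $J$ depends only on $g$. For $c<h$ the rate $R(c)$ in (a) is positive (Theorem~\ref{thm:smooth}). For binary search trees, $J$ is determined by the largest zero of a solution of an explicit linear differential equation (Example~\ref{ex:bst}).
\item[(c)] For uniformly random binary trees, deviations on the scale $n/\sqrt{\ln n}$ occur at speed $n/\ln n$, with an explicit rate function (Theorem~\ref{thm:uniform}).
\end{itemize}

Thus the DAG of a random binary search tree has $51\%$ of its typical size or less with probability $e^{-\Theta(n/\ln n)}$, but $49\%$ or less with probability $e^{-\Theta(n)}$. The reason is that subtrees tend to be repeated below the size $(\ln n)/h$ and unique above it. The first kind of deviation is obtained by arranging $\bO(n/\ln n)$ splits so that the repeated subtrees are almost as large as possible. Once this has been done, only a decrease of the entropy helps, and that has a cost at every leaf.

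\medskip
\paragraph{\bf Related work}
The closest earlier results are the high-probability estimates of Seelbach Benkner and Wagner \cite{SW} and Wagner \cite{Wag}. Brandenberger, Chin and Mossel \cite{BCM} recently showed that $F_n=\Theta(n\ln\ln n/\ln n)$ with high probability for the critical $\beta$-splitting tree. These papers describe typical behaviour. We know of no earlier large deviation rates for $F_n$ in any of these models.

Several of our tools are borrowed. Comparing $F_n$ with the number of large fringe subtrees is the cut-point argument of \cite{FGM,Dev,RW,SLW}, and locating the cut-point by the probabilities of the subtrees goes back to \cite{SW,Wag}. The encoding of a DAG by a spanning tree and pointers is used in \cite{GGKW}. The formula for $R$ has the form of the classical exponent for correct decoding at rates below the entropy \cite{CK}. The fragmentation process in Section~\ref{sec:smooth} was studied by Janson and Neininger \cite{JN}, and Riccati equations for patterns in binary search trees appear in \cite{FGM}. The earlier lower bounds on $F_n$ count pairs of equal subtrees. We replace that step by an exponential estimate for repetitions (Lemma~\ref{lem:copy}), which needs only an upper bound on the split probabilities.

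\section{Preliminaries}

Entropies are measured in nats. Implied constants may depend on the source and on parameters that have been fixed.

\subsection{Binary Trees}

Our trees are rooted and ordered, and each inner node has two children. The size $|t|$ is the number of leaves. The set $\T_n$ of trees of size $n$ has $C_{n-1}\sim4^n/(4\sqrt\pi n^{3/2})$ elements, and at most $4^m$ trees have size at most $m$. We write $t[v]$ for the fringe subtree at $v$ and call $|t[v]|$ the size of $v$. The number of distinct fringe subtrees of $t$ is $F(t)$.

For $k\ge1$, let $Y_k(t)$ be the number of nodes of size greater than $k$. The maximal fringe subtrees of size at most $k$ are the \emph{$k$-pieces} of $t$. They partition the leaves, and there are $Y_k(t)+1$ of them. Hence, as in \cite[Lemma~4.4]{SLW},
\begin{equation}\label{eq:Ylow}
Y_k(t)\ge |t|/k-1 .
\end{equation}

A node $v$ is a \emph{repeat} if $t[u]=t[v]$ for some $u$ that precedes $v$ in preorder. In that case all of $t[u]$ precedes $v$. Descendants of repeats are repeats, and exactly $F(t)$ nodes are not repeats.

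\begin{lemma}\label{lem:count}
For every integer $m\ge1$, at most $(4m)^m$ trees satisfy $F(t)\le m$.
\end{lemma}

\begin{proof}
Let $f=F(t)$. The $f-1$ inner nodes that are not repeats, together with their children, form a binary tree with $f$ leaves. For each of these leaves, record either that it is a leaf of $t$, or which of the $f-1$ inner nodes carries the first occurrence of its subtree. These data determine $t$, and $\sum_{f\le m}C_{f-1}f^f\le(4m)^m$.
\end{proof}

The \emph{bisection tree} with $r$ leaves is obtained by splitting $r$ into $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$ and continuing recursively. Let $r_v$ be the size of its node $v$. Then
\begin{equation}\label{eq:bisect}
\sum_v\ln r_v=\bO(r),\qquad\text{and}\qquad\sum_{v\in\pi}\frac1{r_v}\le3\quad\text{for every branch }\pi .
\end{equation}
Indeed, inner nodes occur only at depths $d$ with $2^d<r$, and at such a depth there are at most $2^d$ of them, each of size at most $2r/2^d$. Along a branch, read upwards, the sizes are at least $1,2,3,5,9,\dots$.

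\subsection{Leaf-centric binary tree sources}

A source is a family of nonnegative numbers $\sigma(i,j)$, $i,j\ge1$, with $\sum_{i=1}^{n-1}\sigma(i,n-i)=1$ for all $n\ge2$. The probability $P(t)$ is the product of $\sigma(i,j)$ over the inner nodes of $t$, where $i$ and $j$ are the sizes of the left and right child. Let $T_n$ have the law $P$ on $\T_n$, and put
\[
F_n=F(T_n),\qquad Y_{n,k}=Y_k(T_n),\qquad I(t)=-\ln P(t),\qquad H_n=\E(I(T_n)).
\]
We write $S_n$ for the size of the smaller child of the root of $T_n$. Conditioning on the value of $F_n\le n$ in Lemma~\ref{lem:count} gives $H_n\le\ln n+\E(F_n)\ln(4n)$. This is the sharpened form of \cite[Theorem~4.2]{SLW} mentioned above.

We use the following branching property throughout. Given the nodes of size greater than $k$ and the sizes of their children, the $k$-pieces of $T_n$ are independent, and a piece of size $j$ is distributed as $T_j$. Likewise, given the positions of the nodes of size $j$, their subtrees are independent copies of $T_j$.

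\begin{example}
The binary search tree model has $\sigma(i,n-i)=1/(n-1)$. The uniform model has $\sigma(i,n-i)=C_{i-1}C_{n-i-1}/C_{n-1}$, which is at most $1/2$ for $n\ge3$. In the $\beta$-splitting model \cite{Ald}, $\beta>-2$, the probability $\sigma(i,n-i)$ is proportional to
\[
\frac{\Gamma(i+\beta+1)\Gamma(n-i+\beta+1)}{i!\,(n-i)!}.
\]
\end{example}

\section{Deviations at Linear Speed}

\begin{defi}[polynomially bounded sources]
A source is \emph{polynomially bounded} if there is a constant $C$ such that $\sigma(i,n-i)\ge n^{-C}$ for all $1\le i<n$.
\end{defi}

\begin{theorem}\label{thm:linear}
Let $\sigma$ be polynomially bounded. For each $q>1$ the limit
\[
h_q=\lim_{n\to\infty}\frac{1}{(1-q)n}\ln\sum_{t\in\T_n}P(t)^q\in[0,\ln4]
\]
exists, and for each $c>0$,
\[
\lim_{n\to\infty}-\frac1n\ln\Prob\Big(F_n\le\frac{cn}{\ln n}\Big)=R(c):=\sup_{q>1}\frac{q-1}{q}(h_q-c).
\]
In particular, $R(c)>0$ if and only if $c<h_*:=\sup_{q>1}h_q$.
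\end{theorem}

We first show that it is cheap to prescribe the top of the tree. For integers $2\le K\le n$ and $r=\lfloor n/K\rfloor$, let $\mathcal E_{n,K}$ be the following event: $T_n$ arises from the bisection tree with $r$ leaves by substituting trees of size $K$ for the first $r-1$ leaves and a tree of size $n-(r-1)K<2K$ for the last one. We call these $r$ trees \emph{blocks}. Given $\mathcal E_{n,K}$, they are independent trees from the source.

\begin{lemma}\label{lem:blocks}
If $\sigma$ is polynomially bounded, then $\Prob(\mathcal E_{n,K})\ge e^{-C_0r\ln K}$ for a constant $C_0$ that depends only on $\sigma$.
\end{lemma}

\begin{proof}
The split prescribed at an inner node $v$ of the bisection tree has probability at least $(2Kr_v)^{-C}$. Multiply these bounds and use \eqref{eq:bisect}.
\end{proof}

For $0<\tau\le1$, define
\[
p_n(\tau)=\frac\tau n\ln\sum_{t\in\T_n}P(t)^{1/\tau},\qquad
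R_n(c)=\sup_{0<\tau\le1}\big(-p_n(\tau)-(1-\tau)c\big).
\]
We write $H(Q)$ for the entropy of a distribution $Q$ and $D(Q\|P)$ for relative entropy.

\begin{lemma}\label{lem:tilt}
Let $\sigma$ be polynomially bounded and $c>0$. Then the limits $h_q$ exist and $R_n(c)\to R(c)$. Moreover, for each $K$ there is a distribution $Q$ on $\T_K$ with $H(Q)\le cK$ and $D(Q\|P)\le KR_K(c)$.
\end{lemma}

\begin{proof}
Summing only over the trees in $\mathcal E_{n,K}$ gives
\[
\liminf_{n\to\infty}p_n(\tau)\ge p_K(\tau)-\frac{C_0\ln K}{K}.
\]
Taking the upper limit in $K$ shows that $p_n(\tau)$ converges. Let $Q_\tau$ be the distribution on $\T_K$ that is proportional to $P^{1/\tau}$. Direct calculation gives
\begin{equation}\label{eq:tilt}
Kp_K'(\tau)=H(Q_\tau),\qquad D(Q_\tau\|P)=-Kp_K(\tau)-(1-\tau)H(Q_\tau).
\end{equation}
Thus $0\le p_K'\le\ln4$ and $p_K(1)=0$, so the convergence is uniform on $(0,1]$. With $\tau=1/q$, this proves the first assertion.

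If $H(Q_1)\le cK$, take $Q=Q_1=P$. If $H(Q_\tau)=cK$ for some $\tau$, take $Q=Q_\tau$ and use \eqref{eq:tilt}. Otherwise $H(Q_\tau)>cK$ for all $\tau$, by continuity. Letting $\tau\to0$, we see that at least $e^{cK}$ trees have the maximal probability $P_{\max}$. Choose $Q$ supported on these trees with entropy exactly $cK$. Then
\[
D(Q\|P)=-\ln P_{\max}-cK=K\lim_{\tau\to0}\big(-p_K(\tau)-(1-\tau)c\big)\le KR_K(c).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
By Lemma~\ref{lem:count}, for large $n$ at most $e^{cn}$ trees have $F(t)\le cn/\ln n$. By H\"older's inequality, their total probability is at most $e^{(1-\tau)cn+np_n(\tau)}$ for every $\tau$. It is therefore at most $e^{-nR_n(c)}$, which gives one half of the statement.

For the other half, fix $0<c'<c''<c$ and $K\ge2$. Take $Q$ from Lemma~\ref{lem:tilt} with $c'$ in place of $c$. Put $\eps=\min\{1,c''-c'\}$, $\ell=\lceil\ln n/(c''K)\rceil$ and $L=\ell K$. Let $\mathcal A\subseteq\T_L$ consist of the trees in $\mathcal E_{L,K}$ whose blocks $t_1,\dots,t_\ell$ satisfy
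\[
\sum_i\ln\frac1{Q(t_i)}\le\ell(c'K+\eps),\qquad
\sum_i\ln\frac{Q(t_i)}{P(t_i)}\le\ell(KR_K(c')+1).
\]
The first condition implies $|\mathcal A|\le e^{\ell(c'K+\eps)}=\bO(n^{1-\eta})$ for some $\eta>0$. By the law of large numbers, both conditions hold with probability tending to $1$ if the $t_i$ are drawn independently from $Q$. Hence, for large $n$,
\[
P(\mathcal A)\ge\tfrac12\exp\big(-\ell(KR_K(c')+1+C_0\ln K)\big).
\]
Now let $r=\lfloor n/L\rfloor\le c''n/\ln n$. Suppose that $\mathcal E_{n,L}$ occurs and that the first $r-1$ blocks belong to $\mathcal A$. Then, for large $n$,
\[
F_n\le r+2L|\mathcal A|+4L\le\frac{cn}{\ln n}.
\]
This event has probability at least $e^{-C_0r\ln L}P(\mathcal A)^{r-1}$, and $r\ln L=o(n)$. Therefore
\[
\limsup_{n\to\infty}-\frac1n\ln\Prob\Big(F_n\le\frac{cn}{\ln n}\Big)\le R_K(c')+\frac{1+C_0\ln K}{K}.
\]
Let $K\to\infty$ and then $c'\to c$. The function $R$ is Lipschitz continuous, so the theorem follows.
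\end{proof}

\begin{example}\label{ex:count}
In the uniform model, $h_q=\ln4$ for all $q$, so $R(c)=\max\{\ln4-c,0\}$. The number of binary trees with $n$ leaves and at most $cn/\ln n$ distinct fringe subtrees is thus $\exp(\min\{c,\ln4\}n+o(n))$.
\end{example}

\section{Deviations at Sublinear Speed}

Above the threshold $h_*$, Theorem~\ref{thm:linear} only says that the probability is $e^{-o(n)}$. We now determine the missing rate for smooth sources and for the uniform model. A sequence of events is called \emph{negligible} if their probabilities are $e^{-\omega(n/\ln n)}$.

\subsection{General sources}

The first lemma says that subtrees of probability well below $1/n$ are almost all distinct, outside an event of exponentially small probability.

\begin{lemma}\label{lem:copy}
Let $k\ge1$ and $\gamma>0$, and let $\sigma$ be any source with $\sigma(i,j-i)\le e^{-\gamma}$ for all $j>k$ and all $i$. For $x\ge\ln(2n)$, let $Z$ be the number of nodes $v$ of $T_n$ with $|T_n[v]|>k$ and $I(T_n[v])>x+\gamma$. Then, for all $m\ge0$,
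\[
\Prob(F_n\le Z-m)\le\exp\big(2n^2e^{-x}-\gamma m\big).
\]
\end{lemma}

\begin{proof}
For $t\in\T_n$ with $P(t)>0$, let $A(t)$ be the set of repeats $v$ that have no repeat as a proper ancestor and satisfy $I(t[v])>x$. Put
\[
U(t)=\sum_{v\in A(t)}\big(I(t[v])-x\big).
\]

Consider a modified procedure that generates a tree of size $n$ in preorder. On reaching a node of size $j\ge2$, it lists the distinct fringe subtrees of size $j$ that have been completed so far. There are at most $n$ of them. Each one is copied to the current node with probability $e^{-x}$. With the remaining probability, which is at least $1-ne^{-x}\ge1/2$, the node is split according to $\sigma$.

One way to obtain $t$ is to copy at the nodes of $A(t)$ and to split at all other inner nodes that are reached. This has probability at least $(1-ne^{-x})^nP(t)e^{U(t)}$. Summing over $t$ yields
\begin{equation}\label{eq:U}
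\E\big(e^{U(T_n)}\big)\le(1-ne^{-x})^{-n}\le\exp(2n^2e^{-x}).
\end{equation}

Every repeat counted by $Z$ lies in $t[v]$ for exactly one $v\in A(t)$. Suppose that $t[v]$ contains $z\ge1$ such nodes, and let $u$ be a lowest one. The other $z-1$ lie outside $t[u]$, and the split at each of them contributes at least $\gamma$ to $I(t[v])$. Hence $I(t[v])\ge I(t[u])+(z-1)\gamma\ge x+z\gamma$. It follows that $Z$ counts at most $U/\gamma$ repeats, so $F_n\ge Z-U(T_n)/\gamma$. Now apply Markov's inequality to \eqref{eq:U}.
\end{proof}

The second lemma is a version of Cram\'er's theorem (see \cite{DZ}) for $Y_{n,k}$. The block construction allows us to assume differentiability only at $0$.

\begin{lemma}\label{lem:cramer}
Let $\sigma$ be polynomially bounded and $a_k\in(0,1]$. Suppose that, for every $\theta\in\R$,
\[
\frac kN\ln\E\big(e^{\theta a_kY_{N,k}}\big)\to\Lambda(\theta)\in\R
\]
whenever $k,N$ are integers with $k\to\infty$ and $N\ge k^3$. Suppose also that $y_0=\Lambda'(0)$ exists and that $J(y)=\sup_\theta(\theta y-\Lambda(\theta))$ is finite near a point $y\neq y_0$. Then $J(y)>0$, and for integers $k=\Theta(\ln n)$,
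\[
\frac kn\ln\Prob\Big(a_kY_{n,k}\ge\frac{yn}k\Big)\to-J(y)\qquad\text{if }y>y_0 .
\]
If $y<y_0$, the same holds for the event $a_kY_{n,k}\le yn/k$.
\end{lemma}

\begin{proof}
Positivity follows from $\Lambda(\theta)=\theta y_0+o(\theta)$. By convexity, $\Lambda(\theta)\ge\theta y_0$, so the supremum defining $J(y)$ may be restricted to those $\theta$ that have the sign of $y-y_0$. Markov's inequality then gives the upper bound.

For the lower bound, let $y'$ be close to $y$. Put $K=k^3$ and $\Lambda_k(\theta)=\frac kK\ln\E(e^{\theta a_kY_{K,k}})$. These convex functions converge locally uniformly to $\Lambda$. Since $J$ is finite near $y'$, we have $\theta y'-\Lambda(\theta)\to-\infty$ as $|\theta|\to\infty$. For large $k$, the function $\theta y'-\Lambda_k(\theta)$ therefore has a maximum at a point $\theta_k=\bO(1)$, and the maximal value tends to $J(y')$.

Tilt the law of $X=a_kY_{K,k}$ by $e^{\theta_kX}$. The tilted variable has mean $y'K/k$ and takes values in $[0,K]$. Let $r=\lfloor n/K\rfloor$. By Chebyshev's inequality, the sum of $r-1$ independent tilted copies is within $n^{2/3}$ of $y'n/k$ with probability tending to $1$. Without the tilt, this event has probability at least
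\[
\exp\big(-(J(y')+o(1))n/k\big).
\]
Apply this to the first $r-1$ blocks on the event $\mathcal E_{n,K}$, which has probability $e^{-o(n/k)}$ by Lemma~\ref{lem:blocks}. The nodes outside these blocks add at most $r+2K=o(n/k)$ to $Y_{n,k}$. Finally, let $y'$ tend to $y$ from the appropriate side. The convex function $J$ is continuous at $y$, and the lemma follows.
\end{proof}

\subsection{Smooth sources}\label{sec:smooth}

\begin{defi}[smooth sources]
A polynomially bounded source is \emph{smooth} if there is a continuous probability density $g\colon(0,1)\to(0,\infty)$ such that $n\sigma(i,n-i)-g(i/n)\to0$, uniformly for $i/n$ in compact subsets of $(0,1)$.
\end{defi}

The binary search tree model is smooth with $g=1$. For $\beta>-1$, the $\beta$-splitting model is smooth with $g(x)$ proportional to $x^\beta(1-x)^\beta$.

Let $V$ have density $g$. The relative size of the left subtree of $T_n$ converges in distribution to $V$. In particular, $\max_i\sigma(i,n-i)\to0$, and \eqref{eq:Ylow} gives a constant $c_1>0$ with
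\begin{equation}\label{eq:Ilow}
I(t)\ge c_1|t|-1\qquad\text{for all }t .
\end{equation}

The rate function comes from a fragmentation process. Start with an interval of length $x$, and split every interval longer than $1$ in proportions $V$ and $1-V$, using independent copies of $V$. Let $N(x)$ be the total number of splits. With the same copies of $V$ for all $x$, it is nondecreasing in $x$. Define
\begin{gather*}
\varphi_\theta(x)=\E\big(e^{\theta N(x)}\big),\qquad
\Lambda(\theta)=\limsup_{x\to\infty}\frac{\ln\varphi_\theta(x)}x,\qquad
J(y)=\sup_{\theta\in\R}\big(\theta y-\Lambda(\theta)\big),\\
\mu=-\E\big(V\ln V+(1-V)\ln(1-V)\big)\in(0,\ln2).
\end{gather*}

\begin{theorem}\label{thm:smooth}
Let $\sigma$ be smooth. Then $H_n/n$ converges to a limit $h>0$, and $0<J(y)<\infty$ for all $y>1$ with $y\neq1/\mu$. As $n\to\infty$,
\begin{align*}
-\ln\Prob\Big(F_n\ge\frac{cn}{\ln n}\Big)&\sim hJ(c/h)\,\frac n{\ln n}&&\text{if }c>h/\mu,\\
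-\ln\Prob\Big(F_n\le\frac{cn}{\ln n}\Big)&\sim hJ(c/h)\,\frac n{\ln n}&&\text{if }h<c<h/\mu,\\
-\ln\Prob\Big(F_n\le\frac{cn}{\ln n}\Big)&\sim R(c)\,n,\quad R(c)>0,&&\text{if }0<c<h .
\end{align*}
\end{theorem}

The source is smooth in the five lemmas below. We begin with a crude bound on exponential moments.

\begin{lemma}\label{lem:moments}
For every $\theta>0$ there is a constant $A_\theta$ such that $\E(e^{\theta Y_{n,k}})\le e^{A_\theta n/k}$ for all sufficiently large $k$ and all $n$, and $\varphi_\theta(x)\le e^{A_\theta x}$ for all $x>0$. In particular, $\E(Y_{n,k})\le A_1n/k$ for large $k$, and $\Lambda$ is finite and convex.
\end{lemma}

\begin{proof}
Choose $A$ with $e^\theta\E(e^{-A\min\{V,1-V\}})<1$. Then $e^\theta\E(e^{-AS_n/n})\le1$ for all $n>k$, if $k$ is large. We show by induction on $n$ that
\[
\ln\E(e^{\theta Y_{n,k}})\le A(n/k-1/2)_+ .
\]
This is clear for $n\le k$. For $n>k$ and $S\le n/2$,
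\[
\Big(\frac Sk-\frac12\Big)_++\Big(\frac{n-S}k-\frac12\Big)_+
=\frac nk-\frac12-\min\Big\{\frac Sk,\frac12\Big\}\le\frac nk-\frac12-\frac Sn .
\]
Conditioning on the root split completes the induction. For $N(x)$, apply the same argument by induction on the number of generations, and use monotone convergence. The last assertions follow from the inequalities of Jensen and H\"older.
\end{proof}

\begin{lemma}\label{lem:entropy}
The limit $h=\lim H_n/n$ exists, is positive, and equals $h_*$. Moreover, $I(T_n)/n\to h$ in probability.
\end{lemma}

\begin{proof}
Put $\eta_n=H_n/n\in[0,\ln4]$. Let $K$ be large and $n\ge4K$, and let $\pi_n$ be the law of the size of the $K$-piece that contains a uniformly random leaf. A split at size $j$ has entropy at most $\ln j$. So the nodes of size greater than $K$ contribute at most
\[
\sum_{i\ge0}\ln(2^{i+1}K)\,\E(Y_{n,2^iK})=\bO\Big(\frac{n\ln K}K\Big)
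\]
to $H_n$. Hence $\eta_n=\sum_j\pi_n(j)\eta_j+\bO(K^{-1}\ln K)$. The sizes $j\le\sqrt K$ have $\pi_n$-probability at most $\sqrt K(\E(Y_{n,K})+1)/n=\bO(K^{-1/2})$.

Let $M=2A_1$. By \eqref{eq:Ylow} and Lemma~\ref{lem:moments}, the expected number of nodes with size in $(K,MK]$ is at least $n/(4K)$. Fix $j\in[K/4,K/2]$. Since $g$ is positive, each of these nodes has a left child of size $j$ with probability $\Omega(1/K)$, and such a child is a $K$-piece. Thus $\pi_n(j)=\Omega(1/K)$. The laws $\pi_n$, $n\ge4K$, therefore have a common part of mass $\delta>0$, where $\delta$ does not depend on $K$. It follows that
\[
\sup_{n,n'\ge4K}|\eta_n-\eta_{n'}|\le(1-\delta)\sup_{j,j'\ge\sqrt K}|\eta_j-\eta_{j'}|+\bO(K^{-1/2}).
\]
Letting $K\to\infty$ shows that $\eta_n$ converges. The limit is positive by \eqref{eq:Ilow}.

We have $\sum_{t\in\T_n}P(t)^{1+\lambda}=\E(e^{-\lambda I(T_n)})$, so $h_{1+\lambda}\le h$ by Jensen's inequality. Conversely, fix $\eps>0$ and choose $B\ge1$ with $H_j\ge(h-\eps)j-B$ for all $j$. For $j\le K$ and $0<\lambda\le1/B$,
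\[
\ln\E(e^{-\lambda I(T_j)})\le-\lambda(h-\eps)j+\lambda B+D_K\lambda^2j
\]
with a constant $D_K$. Now $I(T_n)$ is at least the sum of $I$ over the $Y_{n,K}+1$ pieces. Also, $\E(e^{\lambda BY_{n,K}})\le e^{\lambda BA_1n/K}$ by Jensen's inequality and Lemma~\ref{lem:moments}. The branching property therefore gives
\[
h_{1+\lambda}\ge h-\eps-BA_1/K-D_K\lambda .
\]
Let $\lambda\to0$, $K\to\infty$ and $\eps\to0$, in this order, to get $h_*=h$.

By Markov's inequality with a small $\lambda$, we now have $\Prob(I(T_n)\le(h-\eps)n)\to0$ for every $\eps>0$. Since $I\ge0$ and $\E(I(T_n))\sim hn$, this implies $\E|I(T_n)-hn|=o(n)$.
\end{proof}

\begin{lemma}\label{lem:mgf}
For every $\theta\in\R$ we have $\frac kn\ln\E(e^{\theta Y_{n,k}})\to\Lambda(\theta)$ as $k\to\infty$ and $n/k\to\infty$. Moreover, there is a constant $c_0>0$ such that
\begin{equation}\label{eq:steer}
\Lambda(\theta)\ge\frac2{a+b}\Big(\theta+\ln\frac{c_0(b-a)}b+\inf_{a\le x\le b}\ln\varphi_\theta(x)\Big)
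\end{equation}
whenever $1/2<a<b\le2a$ and $1\notin[a,b]$.
\end{lemma}

\begin{proof}
Write $m_k(j)=\E(e^{\theta Y_{j,k}})$. Let $k\to\infty$ and $j/k\to x\in(0,\infty)\setminus\{1\}$. The sizes in any fixed number of generations of $T_j$, divided by $k$, converge jointly in distribution to the corresponding interval lengths. Almost surely, none of these lengths equals $1$, and $N(x)$ is finite. So $Y_{j,k}$ converges in distribution to $N(x)$, and Lemma~\ref{lem:moments} gives $m_k(j)\to\varphi_\theta(x)$. As this holds for all such sequences, $m_k(j)/\varphi_\theta(j/k)\to1$ uniformly for $j/k$ in compact subsets of $(0,\infty)\setminus\{1\}$.

\emph{Upper bound.} Fix $s>\Lambda(\theta)$, and put $\psi(j)=m_k(j)e^{-sj/k}$ and $f(x)=B(1+x)^{-2}$. Choose $B$ so large that $\varphi_\theta(x)e^{-sx}\le f(x)/2$ for all $x$, and that $\psi(j)\le f(j/k)$ for $j\le2k$ and large $k$. The latter is possible by Lemma~\ref{lem:moments}. Next choose $M>2$ such that $4e^\theta\E(f(MS_j/j))\le1$ for all large $j$.

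For large $k$, uniform convergence gives $\psi(j)\le f(j/k)$ for all $j\le Mk$. For $j>Mk$, the same inequality follows by induction, because $f(x/2)\le4f(x)$:
\[
\psi(j)=e^\theta\E\big(\psi(S_j)\psi(j-S_j)\big)\le4e^\theta f(j/k)\,\E\big(f(MS_j/j)\big)\le f(j/k).
\]
Hence $\limsup\frac kn\ln m_k(n)\le s$.

\emph{Lower bound.} Let $a,b$ be as in the statement. Put $x_0=(a+b)/2$, $w=b-a$ and $r=\lfloor n/(x_0k)\rfloor$. Eventually $|n/r-x_0k|\le wk/4$. We make the top of $T_n$ follow the bisection tree with $r$ leaves. Suppose that an inner node $v$ of the bisection tree, with left child $v'$, has received size $j$. We then require the size of $v'$ to be within $wk/12$ of $jr_{v'}/r_v$.

On passing to a child $u$, the ratio of the size to $r_u$ changes by at most $wk/(12r_u)$. By \eqref{eq:bisect}, this ratio stays in $[ak,bk]$. In particular, $j\ge2ak>k$ at every inner node, and the required splits have proportions in $[1/4,3/4]$. For large $k$, the requirement at $v$ is thus met with conditional probability $\Omega(wk/j)=\Omega(w/(br_v))$, with an implied constant that depends only on $g$. By \eqref{eq:bisect} again, all requirements are met with probability at least $(c_0w/b)^r$. Therefore
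\[
m_k(n)\ge\Big(\frac{c_0w}b\Big)^re^{\theta(r-1)}\Big(\min_{ak\le j\le bk}m_k(j)\Big)^r .
\]
So the right side of \eqref{eq:steer} is a lower bound for $\liminf\frac kn\ln m_k(n)$. Together with the upper bound, this proves \eqref{eq:steer}.

Finally, let $s<\Lambda(\theta)$. There are arbitrarily large $x$ with $\varphi_\theta(x)\ge e^{sx}$. As $\varphi_\theta$ is monotone, it is at least $e^{sx}$ on $[x-1,x]$ or on $[x,x+1]$. With this interval as $[a,b]$, the right side of \eqref{eq:steer} is at least $s-\bO(x^{-1}\ln x)$. Thus $\liminf\frac kn\ln m_k(n)\ge s$.
\end{proof}

\begin{lemma}\label{lem:rate}
We have $\Lambda'(0)=1/\mu$, and $J$ is finite on $(1,\infty)$.
\end{lemma}

\begin{proof}
Let $(W_m)_{m\ge0}$ be a random walk started at $0$. Given a fresh copy of $V$, its step is $-\ln V$ with probability $V$ and $-\ln(1-V)$ otherwise. The step has a density and mean $\mu$. Summing over generations gives $\E(N(x))=\sum_m\E(e^{W_m}1_{\{W_m<\ln x\}})$. The key renewal theorem \cite[Chapter~XI]{Fel} yields $\E(N(x))\sim x/\mu$; see also \cite{JN}.

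Fix $\eps>0$ and choose $B$ with $|\E(N(x))-x/\mu|\le\eps x+B$ for all $x$. Let $M>1$. Recall that $N(x)=0$ for $x\le1$. By Lemma~\ref{lem:moments}, there is a constant $D_M$ such that, for $x\le M$ and $|\theta|\le1$,
\[
\ln\varphi_\theta(x)\le(\theta/\mu+\eps|\theta|+D_M\theta^2)x+B|\theta| .
\]
For general $x$, first split only the intervals longer than $M$. This takes $N(x/M)$ splits and leaves $N(x/M)+1$ intervals, to which the last bound applies. If $(B+1)|\theta|\le1$, then $\E(e^{(B+1)|\theta|N(x/M)})\le e^{(B+1)|\theta|A_1x/M}$. Hence
\[
\Lambda(\theta)\le\theta/\mu+\big(\eps+(B+1)A_1/M\big)|\theta|+D_M\theta^2 .
\]
As $\eps$ and $M$ are arbitrary, $\Lambda(\theta)\le\theta/\mu+o(|\theta|)$. Convexity gives $\Lambda(\theta)\ge-\Lambda(-\theta)$, so $\Lambda'(0)=1/\mu$.

Now let $y>1$. Choose $[a,b]\subset(1/2,1)$ with $2/(a+b)<y$. On this interval $\varphi_\theta=1$, so \eqref{eq:steer} shows that $\theta y-\Lambda(\theta)$ is bounded above for $\theta\le0$. Since $g$ is positive, $\Prob(N(2)\ge m)>0$ for every $m$. Taking $[a,b]=[2,3]$ in \eqref{eq:steer} gives $\Lambda(\theta)\ge\frac25m\theta-\bO_m(1)$ for $\theta\ge0$. With $m>\frac52y$, this bounds $\theta y-\Lambda(\theta)$ for $\theta\ge0$ as well.
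\end{proof}

The last lemma disposes of subtrees of logarithmic size whose probability is atypical. From now on, $\kappa=(\ln n)/h$.

\begin{lemma}\label{lem:rare}
Fix $0<\delta<M$. Let $\mathcal B_n$ be a set of trees with sizes in $(\delta\kappa,M\kappa]$ such that $\max_j\Prob(T_j\in\mathcal B_n)\to0$. Let $W(t)$ be the number of nodes $v$ with $t[v]\in\mathcal B_n$. Then the event $W(T_n)\ge\eps n/\kappa$ is negligible for every $\eps>0$.
\end{lemma}

\begin{proof}
Fix $\theta>0$. Uniformly for $j\le M\kappa$, we have $W(T_j)\le Y_{j,\delta\kappa}$ and
\[
\Prob(W(T_j)>0)\le\E(Y_{j,\delta\kappa})\max_i\Prob(T_i\in\mathcal B_n)\to0 .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:moments} give $\E(e^{\theta W(T_j)})=1+o(1)$. The variable $W(T_n)$ is a sum over the $M\kappa$-pieces of size greater than $\delta\kappa$, and there are at most $n/(\delta\kappa)$ of these. So $\E(e^{\theta W(T_n)})=e^{o(n/\kappa)}$. Apply Markov's inequality and let $\theta\to\infty$.
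\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The statement for $c<h$ follows from Theorem~\ref{thm:linear} and Lemma~\ref{lem:entropy}. For the other two, fix $\eps\in(0,1/4)$ and let $k_\pm=\lceil(1\pm2\eps)\kappa\rceil$. We claim that, outside a negligible event,
\begin{equation}\label{eq:sandwich}
Y_{n,k_+}-\frac{\eps n}\kappa\le F_n\le Y_{n,k_-}+\frac{\eps n}\kappa .
\end{equation}

For the right inequality, let $\delta=h/(2\ln4)$. Let $\mathcal B_n$ consist of the trees with $\delta\kappa<|t|\le k_-$ and $I(t)>(1-\eps)\ln n$. At most $\sqrt n$ trees have size at most $\delta\kappa$, and at most $n^{1-\eps}$ trees of any given size have $I(t)\le(1-\eps)\ln n$. Thus
\[
F_n\le Y_{n,k_-}+W(T_n)+\sqrt n+k_-n^{1-\eps}.
\]
By Lemma~\ref{lem:entropy}, the set $\mathcal B_n$ satisfies the hypothesis of Lemma~\ref{lem:rare}, and the inequality follows.

For the left inequality, apply Lemma~\ref{lem:copy} with $k=k_+$, $x=(1+\eps)\ln n$ and $m=\eps n/(2\kappa)$. Since $\max_i\sigma(i,j-i)\to0$, we may take $\gamma\to\infty$ with $\gamma=o(\ln n)$. The event $F_n\le Z-m$ is then negligible. Moreover, $Z=Y_{n,k_+}-W(T_n)$, where $\mathcal B_n$ now consists of the trees with $|t|>k_+$ and $I(t)\le x+\gamma$. These trees have size $\bO(\kappa)$ by \eqref{eq:Ilow}, so Lemmas~\ref{lem:entropy} and~\ref{lem:rare} apply again. This proves \eqref{eq:sandwich}.

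By Lemmas~\ref{lem:mgf} and~\ref{lem:rate}, Lemma~\ref{lem:cramer} applies with $a_k=1$ and $y_0=1/\mu$. It gives the tails of $Y_{n,k_\pm}$ at speed $n/\kappa$, with finite rates, so the negligible event does not affect them. Put $y=c/h$, so that $cn/\ln n=yn/\kappa$, and let $\eps\to0$ in \eqref{eq:sandwich}. Since $J$ is continuous on $(1,\infty)$, the theorem follows.
\end{proof}

\begin{example}\label{ex:bst}
For binary search trees, $\mu=1/2$, and $h\approx1.20356$ by \cite{KYS}. The typical value $2h$ is the constant of \cite{Wag}, and the speed changes at half of it. Put $z=e^\theta$. We claim that $\Lambda(\theta)$ is the largest real zero of the unique function $u$ with
\begin{equation}\label{eq:ode}
u''(s)=z(z-1)\,u(s)\int_0^1xe^{-sx}\,\mathrm dx,\qquad
u(s)=s^z\big(1+\bO(e^{-s})\big)\ \text{ as }s\to+\infty .
\end{equation}

Indeed, $\varphi=\varphi_\theta$ equals $1$ on $(0,1]$. Conditioning on the first split gives
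\[
x\varphi(x)=z\int_0^x\varphi(y)\varphi(x-y)\,\mathrm dy-(z-1)\,x\,1_{\{x\le1\}}\qquad(x>0).
\]
Since $\varphi$ is monotone, its Laplace transform $\Phi$ has abscissa of convergence $\Lambda(\theta)$. To the right of this point,
\[
-\Phi'(s)=z\Phi(s)^2-(z-1)\int_0^1xe^{-sx}\,\mathrm dx ,
\]
and $\Phi(s)=1/s+\bO(e^{-s})$ as $s\to+\infty$. A suitably normalized solution of $u'=z\Phi u$ therefore satisfies \eqref{eq:ode} and is positive on $(\Lambda(\theta),\infty)$. As a solution of \eqref{eq:ode}, it extends to an entire function. The Laplace transform of a positive function is singular at its abscissa of convergence \cite[Chapter~II, \S5]{Wid}, and $\Phi=u'/(zu)$. Hence $u(\Lambda(\theta))=0$. For uniqueness, note that the difference of two solutions of \eqref{eq:ode} decays exponentially, as do its first two derivatives. Its Wronskian with $u$ is then zero, which forces the difference to vanish.
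\end{example}

\subsection{The uniform source}

The uniform model is not smooth, since most of its splits remove only a few leaves. Its typical DAG is larger, but the speed is the same. For $s\in\R$, define
\[
G(s)=\frac1{\sqrt\pi}+\frac1{2\sqrt\pi}\int_0^1\frac{1-e^{-sx}}{x^{3/2}}\,\mathrm dx,\qquad
\Gamma_0(s)=G(s)-\sqrt{G(s)^2-s}.
\]
For $s\ge0$ we have
\begin{equation}\label{eq:G}
G(s)=\sqrt s+\frac1{2\sqrt\pi}\int_1^\infty e^{-sx}x^{-3/2}\,\mathrm dx .
\end{equation}
So $G(s)^2>s$ for all real $s$, and $\Gamma_0$ is real analytic.

\begin{theorem}\label{thm:uniform}
Let $T_n$ be uniform on $\T_n$, and let $J_{\mathrm{uni}}(y)=\sup_{s\in\R}(y\Gamma_0(s)-s)$. Then $0<J_{\mathrm{uni}}(y)<\infty$ for all $y>0$ with $y\ne2/\sqrt\pi$, and
\begin{align*}
-\ln\Prob\Big(F_n\ge\frac{yn}{\sqrt{\log_4n}}\Big)&\sim J_{\mathrm{uni}}(y)\,\frac n{\log_4n}&&\text{if }y>2/\sqrt\pi,\\
-\ln\Prob\Big(F_n\le\frac{yn}{\sqrt{\log_4n}}\Big)&\sim J_{\mathrm{uni}}(y)\,\frac n{\log_4n}&&\text{if }0<y<2/\sqrt\pi .
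\end{align*}
\end{theorem}

The proof needs an analogue of Lemma~\ref{lem:mgf}.

\begin{lemma}\label{lem:uniform}
The function $\Gamma_0$ is an increasing bijection of $\R$. In the uniform model, for every $\theta\in\R$ and integers $k\to\infty$ and $n\ge k^3$,
\[
\frac kn\ln\E\big(e^{\theta Y_{n,k}/\sqrt k}\big)\to\Gamma_0^{-1}(\theta).
\]
\end{lemma}

\begin{proof}
Let $z=e^{\theta/\sqrt k}$ and $w_j=\sum_{t\in\T_j}z^{Y_k(t)}$, so that the expectation is $w_n/C_{n-1}$. We have $w_j=C_{j-1}$ for $j\le k$, and $w_j=z\sum_{i=1}^{j-1}w_iw_{j-i}$ for $j>k$. Fix $s$, put $x=\frac14e^{-s/k}$, and define
\[
A=\sum_{j\le k}w_jx^j,\qquad
\rho=\sum_{\substack{i,j\le k\\i+j>k}}w_iw_jx^{i+j}=A^2-A+x,\qquad
E_N=\sum_{k<j\le N}w_jx^j .
\]
With $\Psi(\xi)=z(\xi^2+2A\xi+\rho)$ and $\Delta=2z(A+\sqrt\rho)-1$, the recurrence gives, for $N\ge k$,
\begin{equation}\label{eq:Psi}
E_{N+1}\le\Psi(E_N)\le E_{2N},\qquad\text{where}\qquad
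\Psi(\xi)-\xi=z(\xi-\sqrt\rho)^2+\Delta\xi .
\end{equation}
Since $\sum_jC_{j-1}4^{-j}=1/2$,
\[
1-2A=2\sum_{j\le k}C_{j-1}4^{-j}(1-e^{-sj/k})+2\sum_{j>k}C_{j-1}4^{-j}.
\]
The asymptotics of the Catalan numbers now yield
\[
\sqrt k\,(1-2A)\to G(s),\qquad4k\rho\to G(s)^2-s,\qquad\sqrt k\,\Delta\to\theta-\Gamma_0(s).
\]
Both $A$ and $\rho$ decrease in $s$, so $\Gamma_0$ is nondecreasing. By \eqref{eq:G}, $\Gamma_0(s)\sim\sqrt s$ as $s\to+\infty$. As $s\to-\infty$, we have $\Gamma_0(s)\le G(s)$, which tends to $-\infty$ exponentially fast. Being analytic, $\Gamma_0$ is therefore an increasing bijection.

Suppose that $\Gamma_0(s)>\theta$. For large $k$ we have $\Delta<0$, so $\Psi(\sqrt\rho)\le\sqrt\rho$. Starting from $E_k=0$, \eqref{eq:Psi} gives $E_N\le\sqrt\rho\le1$ for all $N$. Thus $w_n\le x^{-n}$, and $\limsup\frac kn\ln(w_n/C_{n-1})\le s$.

Suppose next that $\Gamma_0(s)<\theta$. Distinguishing $\xi\le\sqrt\rho/2$ from $\xi>\sqrt\rho/2$, we find, for large $k$ and all $\xi\ge0$,
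\[
\Psi(\xi)-\xi\ge\min\{z\rho/4,\Delta\sqrt\rho/2\}=\Omega(1/k).
\]
Take $N=\lceil k^{3/2}\rceil$. By \eqref{eq:Psi}, some $j\in(N,2N]$ has $w_jx^j=\Omega(k^{-5/2})$. Hence $\ln(w_j/4^j)\ge sj/k-\bO(\ln k)$. Write $n=rj+j'$ with $1\le j'\le j$. The recurrence gives $w_n\ge(zw_j)^rw_{j'}$, and $w_{j'}\ge C_{j'-1}\min\{1,z\}^{j'}\ge4^{j'}e^{-\bO(k)}$. Therefore
\[
\frac kn\ln\frac{w_n}{C_{n-1}}\ge s-\bO\Big(\frac{k\ln k}j\Big)-\bO\Big(\frac{k^2}n\Big)=s-o(1).
\]
Letting $s$ tend to $\Gamma_0^{-1}(\theta)$ from either side proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The Legendre transform of $\Gamma_0^{-1}$ is $J_{\mathrm{uni}}$. It is finite on $(0,\infty)$, by the behaviour of $\Gamma_0$ at $\pm\infty$ noted in the last proof. Also, $\Gamma_0(0)=0$ and $\Gamma_0'(0)=1/(2G(0))=\sqrt\pi/2$. So Lemma~\ref{lem:cramer} applies with $a_k=k^{-1/2}$ and $y_0=2/\sqrt\pi$.

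Fix $\eps\in(0,1/4)$ and let $k_\pm=\lceil(1\pm2\eps)\log_4n\rceil$. We always have $F_n\le Y_{n,k_-}+4^{k_-}$. For large $n$, every tree of size greater than $k_+$ satisfies $I(t)=\ln C_{|t|-1}>(1+\eps)\ln n+\ln2$. Apply Lemma~\ref{lem:copy} with $k=k_+$, $\gamma=\ln2$, $x=(1+\eps)\ln n$ and $m=\eps n/\sqrt{\log_4n}$. Here $Z=Y_{n,k_+}$, so outside a negligible event,
\[
Y_{n,k_+}-m\le F_n\le Y_{n,k_-}+m .
\]
The theorem follows from Lemma~\ref{lem:cramer} and the continuity of $J_{\mathrm{uni}}$ on letting $\eps\to0$.
\end{proof}

\section{Conclusion and Open Problems}

For smooth sources, the entropy rate divides the lower tail of the DAG size into two regimes. Above it, the cost of a deviation is determined by the splits at logarithmic sizes and is of order $n/\ln n$. Below it, the cost is linear and is determined by the R\'enyi entropies. The formula for the linear cost holds for all polynomially bounded sources.

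Several ranges are not covered. For smooth sources, we have not determined the speed at the transition point $c=h$ itself. For uniform trees and $c>\ln4$, our results place $-\ln\Prob(F_n\le cn/\ln n)$ between $\Omega(n/\ln n)$ and $o(n)$. We expect it to be of order $n\ln\ln n/\ln n$.

It would also be interesting to have an analogue of Theorem~\ref{thm:uniform} for all $\beta$-splitting models with $-2<\beta\le-1$, including the critical one. The binomial random tree model of \cite{KYS} is not polynomially bounded, so neither of our general theorems applies to it. There, prescribing the top of the tree can have a linear cost.

\end{document}
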